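\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\La}{\mathcal{L}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Oext}{\Obs_{\mathrm{ext}}}
\newcommand{\Oerr}{\Obs_{\mathrm{err}}}
\newcommand{\Odbl}{\Obs_{\mathrm{dbl}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blank}{\square}

\title{A Direct Proof of the Complexity of Rational Information Flow
  Properties on Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  A rational information flow property is an inclusion between two
  languages built from the behaviour of a system with finite
  transducers, unions and intersections. B\'erard and Mullins gave a
  decidability criterion for these properties and stated that their
  verification on regular languages is PSPACE-complete. We give a
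  short proof that assumes neither the closure properties of regular
  languages nor the complexity of automata inclusion. The upper bound
  uses one product construction, and the reduction for the lower bound
  only surrounds its input with blanks. PSPACE-completeness holds for
  every fixed bound $d\geq 2$ on the degree of the property, a
  parameter that counts nested observers and intersections. Some
  restriction is necessary: the same proof shows that the problem is
  EXPSPACE-complete when arbitrary properties are part of the input.

  \keywords{Information flow, Rational transducers, Language
    inclusion, Space complexity, Formal verification.}
\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Many security requirements compare two views of the traces of a
system. Examples are opacity~\cite{BKMR08} and the basic security
predicates of Mantel~\cite{Man00}. B\'erard and Mullins~\cite{BM14}
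gathered such requirements in the class of rational information flow
properties (RIFPs). Their main result has two parts
\cite[Proposition~1 and Corollary~1]{BM14}. RIFPs are decidable on any
family of languages with suitable closure properties and decidable
inclusion, and on regular languages the problem is PSPACE-complete.

Their proof takes a few lines, because the work is done by the results
it invokes: closure of regular languages under the three operations,
and PSPACE-completeness of inclusion for finite automata, which goes
back to Meyer and Stockmeyer~\cite{MS72}. It also leaves out the size
of the automata that are finally compared, and this size affects the
statement.

\paragraph{Contributions.}
We prove both parts from the definitions, with Savitch's theorem as
the only outside result. The proof should be compared with that
of~\cite{BM14} together with the results invoked there. The criterion
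needs no new argument, and for the upper bound one standard product
handles both observers and intersections. The main simplification is
in the lower bound. The known route goes from Turing machines to
regular expressions, then to automata, then to observers, and it lists
all the ways in which a word can fail to encode a computation. We use
no intermediate problem, no separator between configurations, and only
one kind of failure. The property is independent of the input of the
machine, and the system is a single word, namely this input padded
with blanks.

The complexity statement of~\cite{BM14} needs a correction. We prove
membership in PSPACE for each fixed property, and PSPACE-completeness
when the property is part of the input and has \emph{degree} at most
$d$, for any fixed $d\geq 2$. All the security properties written out
as inclusions in~\cite{BM14} have degree at most $4$. If the input may
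contain any property, as the conclusion of~\cite{BM14} suggests, the
statement is false: a few more lines show that the problem is then
EXPSPACE-complete.

\paragraph{Outline.}
Section~\ref{sec:rifp} contains the definitions, the criterion and the
statement of the complexity theorem. The upper and lower bounds are
proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
Section~\ref{sec:relw} traces the origin of the ingredients and
Section~\ref{sec:conc} concludes.

\section{Rational information flow properties}\label{sec:rifp}

We fix notation for automata and transducers, then state the results.

\subsection{Automata and transducers}

Let $A$ be a finite alphabet and $A_\eps=A\cup\{\eps\}$, where $\eps$
is the empty word. A word $w$ has length $|w|$ and letters
$w_1,w_2,\dots$ One alphabet suffices, since we can take the union of
all those occurring in an instance.

\paragraph{Finite automata.}
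An \emph{automaton} is a finite graph with transitions labelled in
$A_\eps$, a set of initial states and a set of final states. It
accepts the labels of its \emph{accepting} paths, those leading from
an initial to a final state.

\paragraph{Finite transducers.}
A \emph{transducer} is defined in the same way, with labels $u|v$ in
$A^*\times A^*$, concatenated componentwise. The labels of its
accepting paths form a \emph{rational relation} $\Obs$. For a language
$K$, we set
\[\Obs(K)=\{v \mid (u,v)\in\Obs \mbox{ for some } u\in K\},\]
and we write $\Obs(u)$ for $\Obs(\{u\})$. A transducer is
\emph{normalized} if its labels are in $A_\eps\times A_\eps$. Cutting
transitions into paths normalizes a transducer in polynomial time.

\subsection{Rational observers}

\begin{definition}[RIFP~\cite{BM14}]
  A \emph{rational observer} is a rational relation.
  \emph{Expressions} are generated by
  \[E ::= L \ \mid\ \Obs(E) \ \mid\ E\cup E \ \mid\ E\cap E,\]
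  where $L$ stands for the language of the system and $\Obs$ ranges
  over rational observers. An \emph{RIFP} is an inclusion
  $E_1\subseteq E_2$ between two expressions.
\end{definition}

The \emph{verification problem} asks whether a given language $L$
satisfies a given RIFP. The property is written out in full, with a
transducer for each occurrence of an observer.

Here is the criterion of~\cite{BM14}. As is implicit there, languages
are given by finite descriptions and closure is effective.

\begin{proposition}\label{prop:criterion}
  If a family $\La$ has decidable inclusion and is effectively closed
  under rational observers, union and intersection, then the
  verification problem is decidable for languages in $\La$.
\end{proposition}
\begin{proof}
  Starting from the description of $L$, compute a description of each
  subexpression of $E_1$ and $E_2$, innermost first. Then test the
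  inclusion.\qed
\end{proof}

On regular languages, the cost of this procedure depends on the
following parameter.

\begin{definition}[Degree]
  The \emph{degree} of an expression is given by
  \begin{align*}
    d(L)&=1, & d(E\cap E')&=d(E)+d(E'),\\
    d(\Obs(E))&=d(E)+1, & d(E\cup E')&=\max(d(E),d(E')).
  \end{align*}
  The degree of the property $E_1\subseteq E_2$ is
  $\max(d(E_1),d(E_2))$.
\end{definition}

\begin{example}
  In~\cite{BM14}, intransitive non-interference, selective
  declassification and the anonymity properties have the form
  $\Obs(L)\subseteq L$, of degree $2$. Opacity has the form
  $\Obs(\Obs_1(L))\subseteq\Obs(\Obs_2(L))$, of degree $3$. Strict
  insertion of admissible events has the form
  $\bigcup_{c\in C}(\Obs_c(L)\cap\Obs'_c(L))\subseteq L$, of degree
  $4$ however large $C$ is. A property of degree $1$ just says
  $L\subseteq L$.
\end{example}

\begin{theorem}\label{thm:main}
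  Let the language $L$ be regular and given by an automaton.
  \begin{enumerate}
  \item For every fixed $d\geq 2$, the verification problem for
    properties of degree at most $d$ is PSPACE-complete. In
    particular, each fixed RIFP can be verified in polynomial
    space. Some fixed property $\Obs_1(L)\subseteq\Obs_2(L)$ is
    PSPACE-hard, even on languages consisting of one word.
  \item With no bound on the degree, the verification problem is
    EXPSPACE-complete.
  \end{enumerate}
\end{theorem}

Hardness refers to polynomial-time many-one reductions. We use
Savitch's theorem~\cite{Sav70} in the following form: nondeterministic
polynomial space equals PSPACE, and nondeterministic exponential space
equals EXPSPACE.

\section{Upper bounds for RIF properties}\label{sec:upper}

\begin{lemma}\label{lem:product}
  Given an automaton for $K$ with set of states $P$ and a normalized
  transducer for $\Obs$ with set of states $Q$, one can build in
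  polynomial time an automaton for $\Obs(K)$ with set of states
  $P\times Q$.
\end{lemma}
\begin{proof}
  Add an idle loop, labelled $\eps$ or $\eps|\eps$, to every state.
  Create a transition $(p,q)\xrightarrow{b}(p',q')$ whenever
  $p\xrightarrow{a}p'$ and $q\xrightarrow{a|b}q'$ for some
  $a\in A_\eps$. A pair is initial (final) if both its components
  are. An accepting path labelled $v$ projects onto accepting paths
  labelled $u$ and $u|v$, for some word $u$. Conversely, two such
  paths can be padded with idle loops until they spell $u$ by the same
  sequence of elements of $A_\eps$. They then combine into an
  accepting path labelled $v$.\qed
\end{proof}

\begin{proposition}\label{prop:upper}
  On regular languages, the verification problem is in EXPSPACE. For
  any fixed bound on the degree, it is in PSPACE.
\end{proposition}
\begin{proof}
  Take an instance of size $n$ and degree $d$, and normalize its
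  transducers. Let $m(E)$ be the total number of states over all
  occurrences of $L$ and of observers in $E$. This number is
  polynomial in $n$.

  We build an automaton for each subexpression. For $\Obs(E)$, apply
  Lemma~\ref{lem:product}. For $E\cap E'$, apply it to the automaton
  of $E$ and the transducer obtained from the automaton of $E'$ by
  changing each label $a$ into $a|a$. For $E\cup E'$, put the two
  automata side by side. By induction, the automaton of $E$ has at
  most $m(E)^{d(E)}$ states, because
  \[m_1^{d_1}m_2^{d_2}\leq (m_1+m_2)^{d_1+d_2}
  \quad\mbox{and}\quad
  m_1^{d_1}+m_2^{d_2}\leq (m_1+m_2)^{\max(d_1,d_2)}.\]
  So the automata of $E_1$ and $E_2$ are obtained in time $n^{O(d)}$.

  To refute $E_1\subseteq E_2$, guess a word letter by letter, storing
  only the set of states that it reaches in each automaton. Succeed
  when the first set contains a final state and the second does
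  not. This takes space $n^{O(d)}$, which is polynomial for fixed $d$
  and at most exponential in general, since $d\leq n$. Savitch's
  theorem makes the test deterministic, and we negate its answer.\qed
\end{proof}

\section{Lower bounds for RIF properties}\label{sec:lower}

We associate one property with each Turing machine. Both lower bounds
follow by applying it to a padded input.

\subsection{Two observers for a Turing machine}

Let $M$ be a deterministic Turing machine with one two-way infinite
tape, which halts on every input in an accepting or a rejecting
state. We regard a halting configuration as its own successor. Let $A$
be the set of possible \emph{contents} of a cell: a tape symbol or,
for the cell under the head, a pair made of a state and a tape
symbol. The blank symbol is $\blank$, and $R\subseteq A$ is the set of
pairs whose state is rejecting. Since the head moves by at most one
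cell per step, there is a function $f:A^3\to A$ such that, when three
consecutive cells contain $a,b,c$, the middle one contains $f(a,b,c)$
one step later.

For an input $z$, let $\hat z$ be $z$ with its first letter paired
with the initial state. If $z$ is empty, $\hat z$ is the pair made of
the initial state and $\blank$. In both cases, no letter of $\hat z$
equals $\blank$.

We use two observers, which act on a word $u$ of length $N\geq 3$ by
\begin{align*}
  \Oext(u)&=uA^*R,\\
  \Oerr(u)&=\{w\in A^* \mid w_{i+N}\neq f(w_i,w_{i+1},w_{i+2})
  \mbox{ for some } 1\leq i\leq |w|-N\}.
\end{align*}
Their transducers, shown in Fig.~\ref{fig:obs}, depend only on
$M$. The first copies $u$ and appends a word of $A^*R$. The second
uses $u$ as a ruler. It writes an arbitrary word. Then, while reading
$u$, it writes any $N$ letters and remembers the value $g$ of $f$ on
the first three. Finally, it writes a letter other than $g$, followed
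by an arbitrary word.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[->,>=stealth,auto,initial text={},font=\small,
    every state/.style={minimum size=8mm,inner sep=1pt,
      draw=blue!70,fill=blue!20}]
    \node at (-1.6,2.2) {$\Oext:$};
    \node[state,initial] (p0) at (0,2.2) {$p_0$};
    \node[state] (p1) at (4.3,2.2) {$p_1$};
    \node[state,accepting] (p2) at (8,2.2) {$p_2$};
    \path (p0) edge[loop above] node {$a|a$} (p0)
          (p0) edge node {$\eps|\eps$} (p1)
          (p1) edge[loop above] node {$\eps|a$} (p1)
          (p1) edge node {$\eps|r,\ r\in R$} (p2);
    \node at (-1.6,0) {$\Oerr:$};
    \node[state,initial] (q0) at (0,0) {$s$};
    \node[state] (q1) at (4.3,0) {$q_g$};
    \node[state,accepting] (q2) at (8,0) {$s'$};
    \path (q0) edge[loop above] node {$\eps|a$} (q0)
          (q0) edge node {$v|abc,\ v\in A^3$}
                    node[swap] {$f(a,b,c)=g$} (q1)
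          (q1) edge[loop above] node {$a|b$} (q1)
          (q1) edge node {$\eps|b,\ b\neq g$} (q2)
          (q2) edge[loop above] node {$\eps|a$} (q2);
  \end{tikzpicture}
  \caption{The two observers. On each transition, $a,b,c$ range over
    $A$. There is one state $q_g$ for each $g\in A$.}
  \label{fig:obs}
\end{figure}

\begin{lemma}\label{lem:machine}
  Suppose that $M$ visits fewer than $k$ cells on input $z$, and let
  $u=\blank^k\,\hat z\,\blank^k$. Then $M$ accepts $z$ if and only if
  $\Oext(u)\subseteq\Oerr(u)$.
\end{lemma}
\begin{proof}
  Number the cells so that $u$ is the initial content of cells
  $1,\dots,N$. Cells $1$, $2$, $N$ and $N+1$ are never visited, so
  they always contain $\blank$. Let $c_t$ be the content of cells
  $2,\dots,N$ at time $t$, and consider the infinite word
  \[x=\blank\,c_0\,c_1\,c_2\cdots\]
  It begins with $u$, and it satisfies
  \begin{equation}\label{eq:rec}
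    x_{i+N}=f(x_i,x_{i+1},x_{i+2})\qquad\mbox{for all } i\geq 1.
  \end{equation}
  Indeed, $x_{i+1}$ records some cell $j$ at some time $t$. As the
  blocks $c_t$ have length $N-1$, the letter $x_{i+N}$ records cell
  $j$ at time $t+1$. The letters $x_i$ and $x_{i+2}$ equal the
  contents of cells $j-1$ and $j+1$ at time $t$. This holds also at
  the ends of a block, where the adjacent letter of $x$ and the
  adjacent cell are both $\blank$.

  Since $N\geq 3$, equation~(\ref{eq:rec}) determines each letter
  after the first $N$ from earlier ones. Hence a word beginning with
  $u$ lies outside $\Oerr(u)$ exactly when it is a prefix of $x$. The
  inclusion therefore fails if and only if $x$ has a prefix in
  $uA^*R$. As the halting configuration is repeated forever, this
  happens if and only if $M$ rejects $z$.\qed
\end{proof}

\subsection{Properties of bounded degree}

\begin{proof}[of Theorem~\ref{thm:main}, part 1]
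  Membership is given by Proposition~\ref{prop:upper}. Any problem in
  PSPACE is decided by a machine $M$ as above that visits fewer than
  $k=p(|z|)$ cells, for some polynomial $p$. By
  Lemma~\ref{lem:machine}, the map
  \[z\ \longmapsto\ L=\{\blank^k\,\hat z\,\blank^k\}\]
  reduces this problem to the verification of
  $\Oext(L)\subseteq\Oerr(L)$, a property of degree $2$. The automaton
  for $L$ is a single path, computable in polynomial time. This proves
  completeness. The property depends only on $M$, so a fixed hard
  property is obtained by letting $M$ decide a PSPACE-complete
  problem, for instance the one just shown to be complete.\qed
\end{proof}

\subsection{Properties of arbitrary degree}

\begin{proof}[of Theorem~\ref{thm:main}, part 2]
  Membership is again given by Proposition~\ref{prop:upper}. Any
  problem in EXPSPACE is decided by a machine $M$ that visits fewer
  than $2^\ell$ cells, where $\ell=p(|z|)$ for some polynomial
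  $p$. Let $\Odbl$ be the one-state observer with loops
  $\blank|\blank\blank$ and $a|a$ for $a\neq\blank$. For
  $L=\{\blank\,\hat z\,\blank\}$, applying it $\ell$ times gives
  $\Odbl^\ell(L)=\{\blank^{2^\ell}\hat z\,\blank^{2^\ell}\}$. By
  Lemma~\ref{lem:machine}, $M$ accepts $z$ if and only if
  \[\Oext(\Odbl^\ell(L))\subseteq\Oerr(\Odbl^\ell(L)).\]
  This property consists of $2\ell+2$ occurrences of fixed
  transducers, so it can be written out in polynomial time.\qed
\end{proof}

\begin{remark}
  The space hierarchy theorem~\cite{SHL65} gives
  $\mathrm{PSPACE}\neq\mathrm{EXPSPACE}$. Hence the verification
  problem with arbitrary input properties is not in PSPACE, even for
  one-word systems and properties without unions or intersections.
\end{remark}

\section{Related works}\label{sec:relw}

The model and Proposition~\ref{prop:criterion} are due to B\'erard and
Mullins~\cite{BM14}, who regard the latter as immediate. We have only
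written down the intended induction. They also use the fact that
intersection with a regular language is an observer, to transfer
hardness from automata inclusion. Here it saves a second product in
the upper bound. Lemma~\ref{lem:product} is the textbook
product~\cite{Sak09}, and the inclusion test is the usual subset
construction performed on the fly. Kutrib, Malcher, Mereghetti and
Palano~\cite{KMMP22} obtain a similar bound on the number of states,
and PSPACE-completeness of inclusion, for acceptors that iterate a
length-preserving transducer a fixed number of times.

Detecting a faulty computation by comparing letters one configuration
apart is the idea of Meyer and Stockmeyer~\cite{MS72}, and $\Odbl$
plays the role of their squaring operator. Masopust and
Yin~\cite{MY19} use that construction to prove that opacity is
EXPSPACE-complete for modular systems. In their presentation, the
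expression for faulty words has six parts: four for a wrong beginning,
one for a missing accepting state and one for a wrong step. Only the
last remains in $\Oerr$, because the left-hand side $uA^*R$ supplies
the beginning and the end.

Two other ingredients have precedents. Putting the boundary conditions
on the left of a containment is a familiar device, used for instance
for path queries in~\cite{CGLV00}. Transducers that measure distances
against an input word in order to produce faulty computations appear
in work of Zetzsche on downward closures~\cite{Zet16}. This is the
closest construction to ours that we know. It treats misplaced
separators and a wrong initial configuration as further kinds of
faults. In Lemma~\ref{lem:machine}, the same word serves as initial
configuration on the left and as ruler on the right, and the blank
margins make separators unnecessary.

\section{Conclusion}\label{sec:conc}

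One product construction and one recurrence determine the complexity
of verifying RIFPs on regular languages. The problem is
PSPACE-complete for every fixed bound $d\geq 2$ on the degree, which
covers the properties written out by B\'erard and Mullins once their
transducers are given. It is EXPSPACE-complete when the degree is
unbounded. In both cases, a system with a single trace suffices for
hardness.

\end{document}
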